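# A Logarithmic Limit on Delay Growth for Event-Triggered Stabilization of Multiple Unstable Modes under Lipschitz Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact model, predictor-based event-triggered control retains a positive minimum inter-event time however fast the sensing delay grows. This paper examines how much of this guarantee survives an arbitrarily small model error. We consider plants $\dot x=Ax+g(x)+Bu$ in $\mathbb R^n$, $n\ge2$, with a known round-trip delay $D(t)$. The $C^1$ term $g$ is unknown, vanishes at the origin, and has Lipschitz constant at most $\eta$. Let $a>0$ be the largest real part of the eigenvalues of $A$, and $h$ the sum of their positive real parts. Suppose that at least two eigenvalues have positive real part and $\liminf D(t)/\ln t>1/(h-a)$. We prove that, for every $\eta>0$, every deterministic controller with a positive minimum inter-event time produces an unbounded trajectory for some $g$. Conversely, suppose that $(A,B)$ is controllable, the delayed state is measured continuously and without noise, and $\limsup D(t)/\ln t<1/((n-1)a)$. For sufficiently small $\eta$, we design one such controller that globally asymptotically stabilizes all the plants. The two constants coincide when all eigenvalues of $A$ have the same real part.

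## 1. Introduction

A predictor compensates for delay by simulating the plant, and an event-triggered law saves resources by changing the input rarely. Nozari, Tallapragada and Cortés (2020, Theorem 4.4) showed that the two can be combined at no apparent cost. Their controller achieves global asymptotic stability with uniformly lower bounded inter-event times, and the sensing delay is not required to be bounded. The result relies on an exact model. Its authors observe that prediction errors destabilize their simulations at large delays, and they leave a robustness analysis for future work.

An inexact model need not be fatal, because the controller can improve it while operating. However, an unknown vector field is revealed only along the trajectory, and a trajectory with few input changes consists of few nearly straight arcs. This paper shows that the inter-event requirement therefore limits the delays that any deterministic controller can tolerate.

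*Literature review:* Lower bounds on inter-event times for input-to-state stabilizable plants go back to Tabuada (2007). For predictor feedback, sufficient conditions are available for robustness to delay perturbations (Bekiaris-Liberis and Krstic, 2013), approximate predictors (Karafyllis and Krstic, 2013), and approximate prediction horizons (Bhan, Krstic and Shi, 2026). These concern particular control laws and bounded delays.

The closest results valid for all controllers belong to the theory of feedback capability. Xie and Guo (2000) found the critical Lipschitz constant $3/2+\sqrt2$ for scalar discrete-time plants. Xue and Guo (2002) proved that sampled-data stabilization is impossible when the product of the Lipschitz constant and the sampling period is large. See Liu (2026) for recent parametric thresholds. From this theory we borrow the idea of defining the plant progressively on unvisited states. Its impossibility results fix the information pattern and require sufficiently large uncertainty. Here the uncertainty is arbitrarily small, and the controller can explore for a long time before the delay becomes large.

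The quantity $h$ and its role in volume arguments are familiar from data-rate theorems (Nair et al., 2004). Our design uses the extension formula of McShane (1934), as in set-membership identification (Milanese and Novara, 2004). It also adapts to curves the covering argument for nearest-neighbor distances of Kulkarni and Posner (1995). We are not aware of an earlier result that relates the tolerable growth of a delay to the number of control updates.

*Statement of contributions:* We first prove a lower bound for plants with at least two exponentially unstable modes and delays $D(t)\to\infty$. For every $\varepsilon>0$, a deterministic controller that keeps all trajectories bounded must, for some admissible plant, satisfy
$$t+N(t)>e^{(h-a-\varepsilon)D(t)}$$
at arbitrarily large times, where $N(t)$ counts its updates. This rules out a positive minimum inter-event time when $\liminf D(t)/\ln t>1/(h-a)$.

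We then design a controller with any prescribed minimum inter-event time that tolerates every delay with $\limsup D(t)/\ln t<1/((n-1)a)$. It requires controllability, continuous noise-free measurements, and a sufficiently small model error. When all eigenvalues have real part $a$, the critical delay is thus $\ln t/((n-1)a)$ to leading order. For other spectra a gap remains.

Finally, we show that the inter-event requirement is responsible for the obstruction. If updates may be arbitrarily frequent and large, the state of a fully actuated plant with small model error can be stabilized however fast the delay grows.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean and induced norms, and $\mathbb B(r)$ for the closed ball of radius $r$ about the origin. A set $S$ is $\nu$-dense in $S'$ if $\operatorname{dist}(y,S)\le\nu$ for all $y\in S'$. The letters $c,C$ denote positive constants that may change between occurrences.

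Given $A\in\mathbb R^{n\times n}$, let $a$ be the largest real part of its eigenvalues. Let $q$ be the number of eigenvalues with positive real part, counted with algebraic multiplicity, and $h$ the sum of their real parts.

We use the following standard fact (Sontag, 1998, Section 3.4). If $(A,B)$ is controllable, then for all but countably many $\delta>0$, any state of $\dot z=Az+Bu$ can be steered to any other by an input that is constant on each of $n$ consecutive intervals of length $\delta$.

**Lemma 2.1** *(Arcs between updates are nearly straight).* Let $f$ be $C^1$ with $|\nabla f|\le L$. Let $\dot x=f(x)$ on an interval $J$ of length at most $1/(3L)$, and let $V$ be the speed at its left endpoint. Then, for $s,s'\in J$,
$$|\dot x(s)|\le2V,\qquad |x(s)-x(s')|\ge V|s-s'|/2 .$$

*Proof.* Since $\ddot x=\nabla f(x)\dot x$, the velocity differs from its initial value by at most $(e^{1/3}-1)V\le V/2$. ∎

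## 3. Problem Statement

Consider the plant
$$\dot x(t)=Ax(t)+g(x(t))+Bu_p(t),\qquad x(0)=x_0. \tag{1}$$
The pair $(A,B)$ is known. The function $g$ is only known to belong to
$$\mathcal G_\eta=\{g\in C^1(\mathbb R^n;\mathbb R^n): g(0)=0,\ |\nabla g|\le\eta\}.$$
We take $\eta\le1$ and set $L=|A|+1$. The loop has three features.

1. **Actuation delay:** the command $u$ reaches the plant as $u_p(t)=u(\phi(t))$.
2. **Sensing delay:** a *controller* is any deterministic rule that computes $u(t)$ from $t$ and the restriction of $x$ to $[0,\psi(t)]$. We set $u(t)=0$ while $\psi(t)<0$.
3. **Event-triggered actuation:** for every $g\in\mathcal G_\eta$ and $x_0$, the input is right-continuous and piecewise constant, with finitely many updates in bounded intervals. We let $N(t)$ be the number of updates of $u_p$ in $[0,t]$.

**Assumption 3.1** *(Delays).* The functions $\phi$ and $\psi$ are known, continuous, strictly increasing and unbounded, with $\phi(t)<t$ and $\psi(t)\le t$. Moreover, $\phi$ is $C^1$ and $0<m_2\le\dot\phi\le M_1$. •

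Define
$$\theta(t)=\psi(\phi(t)),\qquad D(t)=t-\theta(t)>0 .$$
Choosing a controller amounts to choosing $u_p(t)$ as a function of $x$ on $[0,\theta(t)]$. Closed-loop solutions exist uniquely by the method of steps. The inter-event times of $u$ and $u_p$ differ by a factor between $m_2$ and $M_1$, so we work with $u_p$.

**Problem 1** *(Event-triggered stabilization with an inexact model).* Find $\eta>0$ and one controller such that, for every $g\in\mathcal G_\eta$:

- there is $\beta\in\mathcal{KL}$ with $|x(t)|+|u_p(t)|\le\beta(|x_0|,t)$ for all $x_0$ and $t\ge0$;
- the inter-event times have a positive lower bound, which may depend on $g$ and $x_0$. •

If $(A,B)$ is controllable and $\eta$ is small, a linear feedback makes each plant (1) input-to-state stable with a quadratic Lyapunov function. Thus, for known $g$ and bounded actuation delay, the design of Nozari et al. (2020) meets both requirements for every $\psi$.

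The information about $g$ generated by time $T$ is carried by the *trace*
$$\Gamma_T=\{0\}\cup x([0,T]).$$

**Lemma 3.2** *(Indistinguishable plants).* Let $g,\tilde g\in\mathcal G_\eta$ agree on the trace $\Gamma_T$ generated by $g$. Then the two closed-loop states from $x_0$ agree on $[0,T]$, and the two inputs $u_p$ agree on $[0,\theta^{-1}(T)]$.

*Proof.* On $[0,T]$, the closed-loop solution for $g$ also solves the closed-loop equations for $\tilde g$. Uniqueness gives the first claim and causality gives the second. ∎

## 4. Lower Bound on the Number of Updates

In this section we build a plant whose state keeps moving through places where the controller has not seen $g$. We assume $q\ge2$ and $D(t)\to\infty$, so that $\inf D>0$. We fix a controller, $x_0\ne0$, and $\varepsilon>0$. Constants $c,C$ depend only on $A$, $\varepsilon$ and $\inf D$.

A linear change of coordinates changes Lipschitz constants by at most a fixed factor. Using a scaled real Jordan form, we may therefore assume that $A=\operatorname{diag}(A_1,A_2)$, where $A_1\in\mathbb R^{q\times q}$ has trace $h$ and, for some $\alpha\in(0,a]$,
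$$\alpha|v|^2\le v^TA_1v\le(a+\varepsilon)|v|^2,\qquad w^TA_2w\le\tfrac\alpha4|w|^2. \tag{2}$$
The second block may be absent. We identify $\mathbb R^q$ with $\mathbb R^q\times\{0\}$. It suffices to treat small $\eta$, and we assume $\eta\le\min\{\alpha/16,\varepsilon/(2q)\}$.

We modify a plant by passing from $g$ to
$$g^\xi=g+\chi\,\xi,\qquad \xi\in\mathbb R^q,$$
where $\chi:\mathbb R^n\to[0,1]$ is smooth, compactly supported, and zero on $\Gamma_T$. Let $x^\xi$ be the resulting trajectory. Suppose that $g^\xi,g^{\xi'}\in\mathcal G_\eta$. By Lemma 3.2, the difference $e=x^\xi-x^{\xi'}$ vanishes on $[0,T]$. On $[T,\theta^{-1}(T)]$ it satisfies
$$\dot e=(A+E(t))e+b(t)\zeta,\qquad |E(t)|\le\eta, \tag{3}$$
with $\zeta=\xi-\xi'$ and $b(t)=\chi(x^\xi(t))\in[0,1]$. The directional derivative $(\partial x^\xi/\partial\xi)\zeta$ satisfies an equation of the same form.

### 4.1 Reaching Unvisited States

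Fix $\ell>0$ such that $2\ell\le\inf D$ and $2L^2\ell e^{2L\ell}\le\alpha/4$. A time $T$ is *fresh* if $x(t)\notin\Gamma_T$ for some $t\in(T,T+\ell)$.

**Lemma 4.1** *(Short step).* Let $\sup|\nabla g|<\eta$ and let $T$ be fresh. There is an arbitrarily $C^1$-small modification of $g$, zero on $\Gamma_T$, after which $x(t)\notin\Gamma_{T+\ell}$ for almost all $t\in[T+\ell,T+2\ell]$. In particular, $T+\ell$ is then fresh.

*Proof.* Choose $t_0\in(T,T+\ell)$ with $x(t_0)\notin\Gamma_T$, and choose $\chi$ equal to one near $x(t_0)$. Restrict $\xi$ to a small ball. Equation (3) holds up to time $T+2\ell$. The function $m(t)=\int_T^tb$ satisfies $m(T+\ell)\ge m_0>0$ uniformly over the ball.

Gronwall's inequality gives
$$|e(t)-m(t)\zeta|\le2L\ell e^{2L\ell}m(t)|\zeta| .$$
By (2) and the choice of $\ell$, it follows that $\zeta^T\dot e\ge\frac\alpha2m(t)|\zeta|^2$. Fix $t\in(T+\ell,T+2\ell]$ and put $c_t=\frac\alpha2m_0(t-T-\ell)$. Then
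$$|e(t)-e(s)|\ge c_t|\zeta|\qquad\text{for all } s\in[0,T+\ell].$$

Taking $s=0$ shows that $x^\xi(t)=0$ for at most one $\xi$. Suppose that $x^\xi(t)=x^\xi(s)$ and $x^{\xi'}(t)=x^{\xi'}(s')$ with $s,s'\le T+\ell$. Then
$$c_t|\xi-\xi'|\le|x^{\xi'}(s)-x^{\xi'}(s')|\le V|s-s'|,$$
where $V$ bounds the speeds of all these trajectories. Hence the parameters for which $x^\xi(t)\in x^\xi([0,T+\ell])$ form a Lipschitz image of a subset of $\mathbb R$. This set has measure zero because $q\ge2$. By Fubini's theorem, almost every $\xi$ has the required property. ∎

The next result describes solutions of (3) over long intervals.

**Lemma 4.2** *(Growth of differences).* There exist $T_*>\ell$ and $\gamma\in(0,\ell)$ with the following property for all sufficiently small $\eta$. If $b=1$ on $[T,T+T_*]$ outside a set of measure at most $\gamma$, then the solution $e=(v,w)$ of (3) with $e(T)=0$ satisfies
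$$|w|\le|v|,\qquad |v|\ge\tfrac8\alpha|\zeta|,\qquad \tfrac{d}{dt}|v|\ge\tfrac\alpha2|v|\qquad\text{for } t\ge T+T_*. \tag{4}$$

*Proof.* Normalize $|\zeta|=1$. If $E=0$ and $b=1$, then $w=0$ and $v(T+s)=A_1^{-1}(e^{A_1s}-I)\zeta$. Choose $T_*>\ell$ so that this vector has norm at least $16/\alpha$ at $s=T_*$ for every unit $\zeta$.

In general, $e(T+T_*)$ differs from this value by at most $C(\eta+\gamma)$. For small $\eta$ and $\gamma$, the first two inequalities in (4) thus hold strictly at $T+T_*$. As long as they hold, (2) yields
$$\tfrac d{dt}|v|\ge(\alpha-2\eta-\tfrac\alpha8)|v|\ge\tfrac{3\alpha}4|v|,\qquad \tfrac d{dt}|w|\le(\tfrac\alpha4+2\eta)|v|\le\tfrac{3\alpha}8|v| .$$
Both $|v|$ and $|v|-|w|$ increase, so the inequalities persist. ∎

From now on $\eta$ is small enough for Lemma 4.2. Given $\rho>0$, a time $T$ is *$\rho$-clear* if the set
$$G=\{t\in[T,T+T_*]:\operatorname{dist}(x(t),\Gamma_T)\ge\rho\}$$
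has measure at least $T_*-\gamma$. Every clear time is fresh, since $\gamma<\ell$.

**Lemma 4.3** *(From fresh to clear times).* Let $\sup|\nabla g|<\eta$, let $T$ be fresh, and let $\bar t$ be given. There is an arbitrarily $C^1$-small modification of $g$, zero on $\Gamma_T$, after which some $\bar T\ge\max\{\bar t,T+\ell\}$ is $\rho$-clear for some $\rho>0$.

*Proof.* Choose $\bar T=T+i\ell\ge\bar t$ with $i\ge1$. Apply Lemma 4.1 successively at $T,T+\ell,\dots$, until time $\bar T+T_*$ is passed.

For $\nu\ge0$, the step at $\bar T+(\nu-1)\ell$ ensures that $x(t)\notin\Gamma_{\bar T}$ for almost all $t\in J_\nu=[\bar T+\nu\ell,\bar T+(\nu+1)\ell]$. Of the subsequent steps, only the next one changes $x$ on $J_\nu$. It leaves $\Gamma_{\bar T}$ unchanged and moves $x$ on $J_\nu$ by an arbitrarily small amount.

Since $\Gamma_{\bar T}$ is compact, the measure of $\{t\in[\bar T,\bar T+T_*]:x(t)\in\Gamma_{\bar T}\}$ can therefore be kept strictly below $\gamma$. Any sufficiently small $\rho$ then works. ∎

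### 4.2 Remaining among Unvisited States

The clearance obtained above may be very small. We now show that it need not decrease further unless the controller updates exponentially often.

Let $T$ be $\rho$-clear. By mollifying a function of the distance to $x(G)$, choose $\chi$ such that:

- $\chi=1$ within distance $\rho/8$ of $x(G)$;
- the support of $\chi$ lies within distance $\rho/4$ of $x(G)$;
- $|\nabla\chi|\le16/\rho$.

Let $\kappa_0=\min\{1,e^{-LT_*}/(8T_*)\}$, take $\kappa\in(0,\kappa_0]$, and set $\Xi=\{\xi\in\mathbb R^q:|\xi|\le\kappa\rho\}$. Finally, define
$$t^+=\theta^{-1}(T),\qquad D^+=D(t^+)=t^+-T,\qquad T'=t^+-T_* .$$

**Proposition 4.4** *(Long step).* There is a number $D_0(\kappa)$, independent of $g$, $T$ and $\rho$, with the following property. Suppose that $g^\xi\in\mathcal G_\eta$ for all $\xi\in\Xi$, that $D^+\ge D_0(\kappa)$, and that
$$t^++N(t^+)\le e^{(h-a-4\varepsilon)D^+}. \tag{5}$$
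Then, for some $\xi\in\Xi$, the time $T'$ is $\rho$-clear for $g^\xi$ and
$$|x^\xi(T')|\ge c\kappa\rho\,e^{\alpha D^+/2}. \tag{6}$$
Moreover, the support of $\chi$ lies within distance $3\rho/8$ of $x^\xi([0,T'])$.

*Proof.* Take $D_0\ge2T_*$. On $[T,T+T_*]$ we have $|x^\xi-x|\le T_*e^{LT_*}\kappa\rho\le\rho/8$. This proves the last claim. It also shows that $\chi(x^\xi(t))=1$ on $G$, so Lemma 4.2 applies to all differences and directional derivatives in $\xi$.

Fix $t\in[T'+\gamma/2,t^+]$. We estimate the volume of the parameters for which $x^\xi(t)$ is closer than $\rho$ to the trace of $x^\xi$ at time $T'$.

*Step 1: Volume expansion.* Let $\Phi(\xi)$ consist of the first $q$ coordinates of $x^\xi(t)$. By (4), $\Phi$ is injective.

Let $Y=\partial x^\xi/\partial\xi$, and let $Y_1$ consist of its first $q$ rows. At times $s\ge T+T_*$, (4) gives $|YY_1^{-1}|\le2$ and $|Y_1^{-1}|\le Ce^{-\alpha(s-T)/2}$. Hence
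$$\frac d{ds}\ln|\det Y_1|=\operatorname{tr}(\dot Y_1Y_1^{-1})\ge h-2q\eta-Ce^{-\alpha(s-T)/2}.$$
Since $|\det Y_1(T+T_*)|\ge(8/\alpha)^q$, we obtain
$$|\det\nabla\Phi|\ge c\,e^{(h-\varepsilon)D^+}. \tag{7}$$

*Step 2: One past time.* Fix $s\le T'$. Every difference $e=(v,w)$ satisfies
$$|v(t)|\le C|e(t)-e(s)|. \tag{8}$$
Indeed, if $s\ge T+T_*$, then $|v(s)|\le e^{-\alpha\gamma/4}|v(t)|$ by (4). Otherwise $|v(s)|\le C|\zeta|\le|v(t)|/2$, provided $D_0$ is large.

By (8), $\Phi$ maps $\{\xi\in\Xi:|x^\xi(t)-x^\xi(s)|\le2\rho\}$ to a set of diameter at most $C\rho$. By injectivity and (7), this set of parameters has volume at most
$$C\rho^qe^{-(h-\varepsilon)D^+}. \tag{9}$$
The same bound holds for $\{\xi\in\Xi:|x^\xi(t)|\le\rho\}$.

*Step 3: All past times.* By (2) and (3), on $[0,t^+]$ we have
$$|x^\xi-x|\le W:=C\rho\,e^{(a+2\varepsilon)D^+},\qquad |\dot x^\xi-\dot x|\le CW,$$
where we take $W\ge\rho$. Split $[0,T']$ into at most $C(t^++N(t^+))$ intervals of length at most $1/(3L)$ on which the input is constant. This partition does not depend on $\xi$.

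Consider one interval, and let $V$ be the initial speed of $x$ on it. If $|x^\xi(t)-x^\xi(s)|<\rho$ for some $\xi$, then $|x(t)-x(s)|\le3W$. By Lemma 2.1, all such $s$ in the interval lie in a subinterval of length at most $\min\{1,12W/V\}$. Every $x^\xi$ has speed at most $C(V+W)$ there. The subinterval can thus be cut into at most $CW/\rho$ pieces, on each of which every $x^\xi$ moves by at most $\rho$.

Apply (9) to one time in each piece, and divide by the volume of $\Xi$. The fraction of parameters for which $x^\xi(t)$ is closer than $\rho$ to its trace at time $T'$ is at most
$$C\kappa^{-q}\,(t^++N(t^+))\,e^{-(h-a-3\varepsilon)D^+}\le C\kappa^{-q}e^{-\varepsilon D^+},$$
by (5). Choose $D_0(\kappa)$ so that the right side is at most $\gamma/(4T_*)$.

*Step 4: Choice of the parameter.* Integrate over $t$ and use Markov's inequality. For at least half of $\Xi$ by volume, the offending times in $[T'+\gamma/2,t^+]$ have measure at most $\gamma/2$. For these parameters, $T'$ is $\rho$-clear. Two of them are at least $\kappa\rho/2$ apart, and by (4) one of the two satisfies (6). ∎

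### 4.3 Construction of the Plant

**Theorem 4.5** *(Lower bound for all controllers).* Suppose that Assumption 3.1 holds, $q\ge2$, and $D(t)\to\infty$. For every $B$, every $\eta,\varepsilon>0$, every controller, and every $x_0\ne0$, there is $g\in\mathcal G_\eta$ for which at least one of the following holds:

(i) the closed-loop trajectory is unbounded;

(ii) $t+N(t)>e^{(h-a-\varepsilon)D(t)}$ at arbitrarily large times $t$.

Consequently, Problem 1 has no solution if
$$\liminf_{t\to\infty}\frac{D(t)}{\ln t}>\frac1{h-a}. \tag{10}$$

*Proof.* It suffices to prove the alternative with $4\varepsilon$ in place of $\varepsilon$. Start from $g\in\mathcal G_{\eta/4}$ with $Ax_0+g(x_0)\ne0$. The input is initially zero, so time $0$ is fresh. We proceed in stages $j=1,2,\dots$, with $\kappa_j=\min\{\kappa_0,2^{-j}\eta/64\}$.

Stage $j$ starts at a fresh time. Apply Lemma 4.3, with a modification of Lipschitz constant at most $2^{-j}\eta/4$, to obtain a $\rho_j$-clear time $T\ge j$. Take $T$ so late that $D\ge D_0(\kappa_j)$ from then on. Next, apply Proposition 4.4 repeatedly, with the same $\rho_j$ and $\kappa_j$, for as long as (5) holds. If (5) fails at a clear time, begin stage $j+1$ at that time, which is fresh.

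The long steps of one stage do not accumulate in the Lipschitz constant. Each new cutoff is supported at distance at least $3\rho_j/4$ from the current trace. The earlier long-step cutoffs of that stage are supported within $3\rho_j/8$ of that trace. Their supports are therefore uniformly separated, and together these steps add at most $16\kappa_j\le2^{-j}\eta/4$ to the Lipschitz constant. All plants considered thus lie in $\mathcal G_{3\eta/4}$.

Suppose that some stage never ends. Its modifications form a locally finite sum, so they define $g\in\mathcal G_\eta$. By Lemma 3.2, no later modification alters the trajectory already constructed. Thus (6) holds at every long step of that stage, with fixed $\kappa_j\rho_j$ and with $D^+\to\infty$. This gives (i).

Suppose instead that every stage ends. The derivatives then converge uniformly, and the limit belongs to $\mathcal G_\eta$. Each stage ends with a violation of (5) at some $t^+\ge j$. By Lemma 3.2, later modifications leave $N(t^+)$ unchanged. This gives (ii).

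Finally, a positive minimum inter-event time implies $N(t)=O(t)$, whatever its dependence on $g$ and $x_0$. Under (10), this excludes (ii) for small $\varepsilon$. ∎

The theorem also covers sampled or event-triggered sensing, since these only reduce the information available to the controller.

## 5. Predictor-Based Design and Analysis

We now show that logarithmic growth can be tolerated. Let $n\ge2$, $a>0$, and $(A,B)$ be controllable. Assume that
$$\limsup_{t\to\infty}\frac{D(t)}{\ln t}<\frac1{(n-1)a}. \tag{11}$$
Fix $\bar a>a$ such that (11) remains true with $\bar a$ in place of $a$.

Choose $\delta$ as in Section 2, as large as desired. All inputs will be constant on consecutive *slots* of length $\delta$. We rescale time so that $(2n+1)\delta=1$, which preserves (11), and call $[k,k+1)$ *period* $k$. Constants $c,C$ now depend only on $A$, $B$, $\delta$ and $\bar a$.

The plan is to trace a ball densely with nearly parallel arcs. The difficulty is that the prediction error may greatly exceed the required spacing, so the arcs cannot be aimed directly. Before each arc, we therefore try to bring the state very close to the origin. We show that this attempt cannot fail often.

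### 5.1 Prediction from the Recorded Trajectory

Fix an integer lag $\Delta$ and let $k>\Delta$. The record of $x$ on $[0,k-\Delta]$ determines $g$ on $\Gamma_{k-\Delta}$ through (1). Define
$$\hat g_i(y)=\min_{y'\in\Gamma_{k-\Delta}}\{g_i(y')+\eta|y-y'|\},\qquad i=1,\dots,n.$$
The map $\hat g$ is $\sqrt n\,\eta$-Lipschitz, and $|\hat g(y)-g(y)|\le2\sqrt n\,\eta\operatorname{dist}(y,\Gamma_{k-\Delta})$.

Let $p_k$ be the value at time $k$ of the solution of
$$\dot p=Ap+\hat g(p)+Bu_p,\qquad p(k-\Delta)=x(k-\Delta),$$
and put $e_k=x(k)-p_k$. Since $|e^{As}|\le Ce^{(a+\bar a)s/2}$, Gronwall's inequality gives, for small $\eta$,
$$|e_k|\le C\eta\int_{k-\Delta}^ke^{a'(k-s)}\operatorname{dist}(x(s),\Gamma_{k-\Delta})\,ds, \tag{12}$$
where $a'\in(a,\bar a)$ is fixed. For all sufficiently large $\Delta$, it follows that
$$|e_k|\le\eta\,e^{\bar a\Delta}\,\frac1\Delta\int_{k-\Delta}^k\operatorname{dist}(x(s),\Gamma_{k-\Delta})\,ds. \tag{13}$$

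### 5.2 Design of the Control Law

Choose a matrix function $F$ on $[0,1)$, constant on slots, such that the input $F(s)z(0)$ steers $\dot z=Az+Bu$ to $z(1)=0$. An input on $[0,1)$ that is constant on slots is *null* if its response $z$ from $z(0)=0$ satisfies $z(1)=0$.

**Lemma 5.1** *(Exploration inputs).* There exist:

(i) a null input $d$ whose response satisfies $|\dot z|\ge1$ on every slot;

(ii) null inputs $\pi_y$, affine in a parameter $y$ that ranges over a compact ball $\mathcal Y\subset\mathbb R^{n-1}$, whose response map $Z:\mathcal Y\times[0,1]\to\mathbb R^n$ has a continuous right inverse on $\mathbb B(2)$.

*Proof.* Fix $u^*$ with $Bu^*\ne0$.

(i) Each slot has at least $n$ slots on one side of it. Hence some null input equals $u^*$ on that slot and has $z=0$ at one of its endpoints. Since $\ddot z=A\dot z$ on the slot, its velocity is nowhere zero there. The null inputs whose velocity vanishes on a given slot therefore form a proper subspace. Choose $d$ outside these finitely many subspaces and scale it.

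(ii) Let $y$ range over the unit ball of $(Bu^*)^\perp$, and use $u^*$ on the middle slot. Choose the first $n$ slots so that $z(1/2)=y$, and the last $n$ so that $z(1)=0$, both affinely in $y$. Then $Z(0,1/2)=0$ and the derivative of $Z$ there is invertible. Apply the inverse function theorem and scale all the inputs. ∎

In period $k$ we apply
$$u_p(k+s)=F(s)p_k+r\,\omega(s),\qquad s\in[0,1), \tag{14}$$
with amplitude $r\ge0$. We call the period a *dither* if $\omega=d$, a *pass* if $\omega=\pi_y$, and *idle* if $r=0$. Let $z$ be the response of the linear system to $r\omega$, shifted to this period. By variation of constants, there is $M\ge4$ such that, during the period,
$$\begin{aligned}
|x|+|u_p|&\le M\max\{|x(k)|,|e_k|,r\},\\
|x-z|+|\dot x-\dot z|&\le M\max\{|x(k)|,|e_k|,\eta r\},\\
|x(k+1)|&\le M\max\{\eta|x(k)|,|e_k|,\eta r\}.
\end{aligned} \tag{15}$$

Fix $\eta_1\le1/(2M^3)$ small enough that (12) holds for all $\eta\le\eta_1$, and let $\eta\le\eta_1$. Period $k$ is *$r$-regular* if
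$$|x(k)|\le r/(2M)\qquad\text{and}\qquad|e_k|\le\eta_1r .$$
By (15), an $r$-regular period of amplitude at most $r$ satisfies
$$|x|+|u_p|\le Mr,\qquad |x(k+1)|\le r/(2M^2). \tag{16}$$
If it is idle, then $|x|\le r/2$. If it is a dither of amplitude $r$, then $|\dot x|\ge r/2$.

**Epochs.** Let $\Delta_0$ be a large integer, chosen below. The input is zero until $k_0=\Delta_0+1$, and remains zero if $x_0=0$. Otherwise, epoch $j\ge0$ occupies $[k_j,k_{j+1})$ and uses
$$\Delta_j=\Delta_0+j,\qquad \mu_j=e^{-\bar a\Delta_j},\qquad R_j=2M^{1-j}e^{Lk_0}|x_0| .$$
For a small constant $c_0\in(0,1)$, choose a set of at most $C\mu_j^{1-n}$ points of $\mathcal Y$ that is $c_0\mu_j$-dense in $\mathcal Y$. Let $I_j$ be the least integer with $2^{-I_j}\le c_0\mu_j$, so that $1\le I_j\le C\Delta_j$.

**Trials.** A trial for a point $y$ of this set is defined as follows.

1. Run blocks $i=0,\dots,I_j$, where block $i$ consists of $\Delta_j$ dithers of amplitude $r_i=2^{-i}R_j$.
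2. Replace the last dither of the last block by the pass $\pi_y$ of amplitude $R_j$.
3. Finish with $\Delta_j+1$ idle periods.

The trial *succeeds* if, for every $i$, all periods of block $i$ are $r_i$-regular. The idle periods allow the controller to receive the data needed to check this. The controller repeats the trial until it succeeds and then moves to the next point. The epoch ends when all points have been treated.

### 5.3 Convergence Analysis

**Theorem 5.2** *(Global stabilization under logarithmic delay).* Let $n\ge2$, $a>0$, and $(A,B)$ be controllable, and suppose that Assumption 3.1 and (11) hold. For any prescribed lower bound on the inter-event times, there are $\eta,K,\lambda>0$ and a controller respecting that bound such that
$$|x(t)|+|u_p(t)|\le K(1+t)^{-\lambda}|x_0|$$
for all $g\in\mathcal G_\eta$, $x_0\in\mathbb R^n$ and $t\ge0$. The constants may depend on the delay function and on the prescribed bound.

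*Proof.* Set $\eta=\eta_1\mu_0/M$. We first analyze the law with lag $\Delta_j$ in epoch $j$, and verify at the end that the data it uses have arrived. We show by induction that
$$\begin{gathered}
|x(k_j)|\le R_j/(2M),\qquad |x|\le MR_j\ \text{ on }[k_j-\Delta_j,k_j],\\
\eta\operatorname{dist}(y,\Gamma_{k_j-\Delta_j})\le\eta_1\mu_jR_j\quad\text{for all }y\in\mathbb B(MR_j).
\end{gathered} \tag{17}$$
For $j=0$, this follows from the choices of $R_0$ and $\eta$, since the trace contains the origin. Assume (17) for some $j$, and drop the index from $\Delta_j,\mu_j,R_j,I_j$.

*Step 1: Confinement.* As long as the state remains in $\mathbb B(MR)$, (13) and (17) give $|e_k|\le\eta_1R$. By (16) and induction on $k$, every period of the epoch is $R$-regular. Hence $|x|+|u_p|\le MR$ throughout the epoch, whether or not its trials succeed.

*Step 2: Number of failures.* Consider a failed trial. Let $k$ be its first period that is not regular at the scale $r=r_i$ of its block. By Step 1, $i\ge1$. The preceding period is regular, so (16) gives $|x(k)|\le r/(2M)$. Therefore $|e_k|>\eta_1r$, and (13) yields
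$$\frac1\Delta\int_{k-\Delta}^k\operatorname{dist}(x(s),\Gamma_{k-\Delta})\,ds>\mu r. \tag{18}$$
The window $[k-\Delta,k]$ consists of regular dithers from blocks $i-1$ and $i$. On it, $|x|\le2Mr$ and $|\dot x|\ge r/2$. By Lemma 2.1, the state spends at most a fraction $C\nu$ of the window in any set of diameter $\nu r$.

Take any $Q$ failed trials of the epoch with the same index $i$. Their windows are disjoint. For $\nu\in(0,2M]$, partition $\mathbb B(2Mr)$ into at most $C\nu^{-n}$ cells of diameter at most $\nu r$. Whenever the distance in (18) exceeds $\nu r$, the state is in a cell that no earlier window visited. Each cell can therefore contribute in only one window.

It follows that the fractions of time during which the distance exceeds $\nu r$, summed over the $Q$ windows, total at most $C\nu^{1-n}$. The distance never exceeds $2Mr$. Integrating over $\nu$ and using (18),
$$Q\mu\le\frac{Q\mu}2+\int_{\mu/2}^{2M}C\nu^{1-n}\,d\nu\le\frac{Q\mu}2+C\Delta\,\mu^{2-n}.$$
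Thus $Q\le C\Delta\mu^{1-n}$. Summing over $i$ and adding the successes, the epoch contains at most $C\Delta^2\mu^{1-n}$ trials. Each lasts at most $C\Delta^2$ periods, so
$$k_{j+1}-k_j\le C\Delta^4e^{(n-1)\bar a\Delta}. \tag{19}$$

*Step 3: Density of the passes.* Let $X(y,s)$ be the solution of the true plant from the origin under the input $R\pi_y$. It is continuous, and $CR$-Lipschitz in $y$. By (15), $|X-RZ|\le M\eta R\le R$.

Let $Z^{-1}$ be the right inverse from Lemma 5.1, and let $x^*\in\mathbb B(R)$. The continuous map
$$v\mapsto v+\big(x^*-X(Z^{-1}(v))\big)/R$$
sends $\mathbb B(2)$ into itself. By Brouwer's theorem it has a fixed point, so $x^*$ lies in the image of $X$.

The pass of a successful trial for $y$ starts with $|x(k)|+|p_k|\le C2^{-I}R$. It therefore stays within $C2^{-I}R$ of $X(y,\cdot)$. Hence the successful passes are $Cc_0\mu R$-dense in $\mathbb B(R)=\mathbb B(MR_{j+1})$, with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0\le e^{-\bar a}/M$. The density is then at most $\mu_{j+1}R_{j+1}$.

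All passes are complete by time $k_{j+1}-\Delta_{j+1}$, which gives the last condition in (17) for $j+1$. The first follows from (16). The second holds because the final $\Delta_{j+1}$ periods are idle.

*Step 4: Causality and convergence.* Summing (19) gives
$$k_{j+1}\le C\Delta_j^4e^{(n-1)\bar a\Delta_j}, \tag{20}$$
with $C$ independent of $\Delta_0$. By the choice of $\bar a$, there are $c_D,C_D>0$ with $c_D(n-1)\bar a<1$ and $D(t)\le c_D\ln(1+t)+C_D$ for all $t\ge0$. If $\Delta_0$ is large, (20) gives $D(t)\le\Delta_j$ for all $j$ and all $t\le k_{j+1}$. The law thus uses only data that have arrived.

Finally, $|x|+|u_p|\le MR_j$ in epoch $j$, where $R_j=M^{-j}R_0$. By (20), times in that epoch satisfy $\ln(1+t)\le C(\Delta_0+j)$. This proves the decay estimate. Updates occur only at slot boundaries. ∎

## 6. The Update-Delay Trade-off

If all eigenvalues of $A$ have real part $a>0$, then $h-a=(n-1)a$. Theorems 4.5 and 5.2 then match.

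**Corollary 6.1** *(Critical delay growth).* Let $n\ge2$, let $(A,B)$ be controllable, and let all eigenvalues of $A$ have real part $a>0$. Under Assumption 3.1, Problem 1 is solvable if
$$\limsup_{t\to\infty}\frac{(n-1)a\,D(t)}{\ln t}<1,$$
and unsolvable if the corresponding lower limit exceeds one.

**Example 6.2** *(A planar single-input plant).* The simulations of Nozari et al. (2020) are built on the pair
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Consider (1) with this pair, a bounded actuation delay, and a sensing delay asymptotic to $c\ln t$. For small known $g$, every $c$ can be tolerated. For unknown $g$, Problem 1 is solvable when $c<1$ and unsolvable when $c>1$. •

The next result shows that the obstruction disappears for fully actuated plants when fast, large inputs are allowed.

**Proposition 6.3** *(Arbitrary delays with frequent updates).* Let $n\ge2$, $a>0$, $\operatorname{rank}B=n$ and $\bar a>a$, and suppose that Assumption 3.1 holds. There are $\eta>0$, a bounded function $\varphi(t)\to0$, and a controller such that $|x(t)|\le\varphi(t)|x_0|$ for all $g\in\mathcal G_\eta$ and all $x_0$. No bound on the input amplitude or the inter-event times is claimed.

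If, in addition, $D$ is $C^1$ and nondecreasing, $\dot D\to0$, and $D(t)/\ln t\to\infty$, then
$$\limsup_{t\to\infty}\frac{\ln(1+N(t))}{D(t)}\le(n-1)\bar a .$$

*Proof.* Redefine the epochs by
$$k_0=\lceil\theta^{-1}(1)\rceil,\qquad k_{j+1}=\lceil\theta^{-1}(k_j+1)\rceil,\qquad \Delta_j=\max_{t\le k_{j+1}}D(t),$$
and keep the formula for $R_j$. Start the predictor for period $k$ at time $\theta(k)$. By (12), in epoch $j$,
$$|e_k|\le\frac\eta{\mu_j}\max_{s\in[\theta(k),k]}\operatorname{dist}(x(s),\Gamma_{\theta(k)}),$$
where now $\mu_j=ce^{-\bar a\Delta_j}$ for a suitable $c\le1$. Take $\eta=\eta_1\mu_0/M$. We verify (17) with $\theta(k_j)$ in place of $k_j-\Delta_j$. The case $j=0$ is unchanged.

Every period of epoch $j$ is idle except the first. Put $\nu=\mu_{j+1}/(2M)$. By joining parallel chords, choose a closed polygon through the origin that lies in $\mathbb B(3)$, is $\nu$-dense in $\mathbb B(2)$, and has at most $C\nu^{1-n}$ edges. Let $\Pi(s)$ traverse it from the origin at constant speed during $[0,\tau]$, and remain zero afterwards.

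In the first period, add to the idle input a piecewise constant input $\omega$ with $B\omega=R_j\dot\Pi$. Then $x-R_j\Pi$ obeys the idle dynamics, with an extra forcing of size at most $3LR_j$ acting for time $\tau$. For sufficiently small $\tau$, depending only on $j$:

- the state remains in $\mathbb B(4R_j)\subset\mathbb B(MR_j)$;
- $|x(k_j+1)|\le R_j/(2M)$;
- the trace is $2\nu R_j$-dense in $\mathbb B(R_j)$.

The confinement argument of Theorem 5.2 applies to the remaining periods, of which there is at least one. Since $\theta(k_{j+1})\ge k_j+1$, (17) follows for $j+1$. Hence $|x|\le MR_j$ in epoch $j$, which gives $\varphi$.

For $t\in[k_j,k_{j+1})$, we have $N(t)\le Ct\,e^{(n-1)\bar a\Delta_{j+1}}$. Under the additional hypotheses, $\Delta_{j+1}=D(k_{j+2})$ and $k_{j+2}-t\le2D(k_{j+2})+4$. Since $\dot D\to0$, this gives $\Delta_{j+1}=(1+o(1))D(t)$. The claim follows from $\ln t=o(D(t))$. ∎

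For such delays, and for fully actuated plants whose eigenvalues all have real part $a$, the exponent $(n-1)a$ in Theorem 4.5 therefore cannot be increased.

**Remark 6.4** *(Scalar plants).* For $n=1$ and $B\ne0$, Problem 1 is solvable for all delays satisfying Assumption 3.1. Let $t_0=\theta^{-1}(0)$ and $R=e^{Lt_0}|x_0|$. From time $t_0$, apply three constant inputs of unit duration that take the linear model to $2R$, $-2R$ and $0$. For small $\eta$, the true state sweeps $[-R,R]$ and, under zero input, lies in that interval from $t_0+3$ until $\theta^{-1}(t_0+3)$. The controller then knows $g$ on $[-R,R]$, and hence knows the current state. One more constant input of unit duration takes the state monotonically to the origin. •

## 7. Conclusions and Future Work

We have shown that, for plants with at least two exponentially unstable modes, a positive minimum inter-event time and an arbitrarily small Lipschitz model error rule out delays with $\liminf D(t)/\ln t>1/(h-a)$. The obstruction applies to every deterministic controller. For controllable plants with continuous noise-free measurements, a predictor that learns from its own trajectory tolerates logarithmic growth. It attains the optimal constant when all eigenvalues have the same real part.

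Open questions include the critical constant for general spectra, plants of dimension at least two with a single unstable mode, and delays at or oscillating across the threshold. It would also be useful to determine the effects of randomization, measurement noise, and a bounded sensing rate.
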